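# Lifted Pivots for Combinatorial Control Barrier Functions: Which Constraints Does a Safety Filter Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial control barrier functions (CBFs) enforce a logical combination of $p$ constraints through $p$ inequalities that share one pivot. We ask which constraints the resulting filter ends up holding. It can hold too many: for every monotone logic other than plain $p$-choose-$r$, there is a problem in which an open set of trajectories stalls at a constraint that safety does not need. We introduce a *lifted* pivot, computed from $p+2$ evaluations of the logic, which preserves the safe set, the number of inequalities, and every previously admissible input. If the constraints start near their boundaries with distinct values and are under sustained outward pressure, the lifted filter keeps exactly the set chosen by the reverse-delete greedy algorithm. For locally Lipschitz closed loops, each regular deadlock at an unneeded constraint attracts only a null set. For single integrators with transversal constraints and a generically tilted potential, almost every trajectory in a compact sublevel set converges to a strict local minimizer on the safe set. This holds for every linear gain if the constraints are affine, and for large gains otherwise.

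**Index Terms:** Constrained control, control barrier functions, undesired equilibria, greedy algorithms.

## I. Introduction

A safety filter should stop a system only where safety requires it. Filters based on control barrier functions (CBFs) aim for this by solving a quadratic program (QP) that changes a desired input as little as possible [1]. A small change at each instant, however, does not determine where the closed loop ends up. The distinction matters for logical specifications, under which the filter must hold some constraints and may let others go.

Logical specifications have been handled by nonsmooth barriers [2], smooth approximations [3], and continuous QPs with transition functions [4]. Ong, Lee, Molnar, Panagou, and Ames [5] showed that any nesting of $p$-choose-$r$ requirements can be enforced exactly with one inequality per primitive constraint, by comparing every primitive with a common *pivot*. Auxiliary variables were later added to improve feasibility [6], [7]. These works establish safety, feasibility, and continuity. To our knowledge, none determines which constraints the closed loop eventually holds.

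The long-run behavior is better understood for conjunctions. There, CBF-QPs can create undesired equilibria [8], [9], and the equilibria of filtered gradient flows are Karush–Kuhn–Tucker (KKT) points [10]. Disjunctions bring further stationary points [11], along with a discrete choice of which constraints to enforce. This choice is commonly made by a separate mechanism, such as switching between branches of a gradient flow [12] or recomputing a spanning tree of links [13].

In this paper, we show that a continuous, memoryless QP can make this choice for any monotone logic. We define a lifted pivot that retains the safety guarantee of [5] (Theorem 1). Under sustained outward pressure from untied initial values near the boundary, the original filter keeps every constraint at or above the pivot, whereas the lifted filter keeps the minimal set found by reverse-delete (Theorem 2). For locally Lipschitz closed loops, regular deadlocks of the lifted filter at unneeded constraints have null basins. The original filter has this guarantee exactly when the logic is $p$-choose-$r$ (Theorems 3 and 4). Finally, under compactness, transversality, genericity, and gain assumptions, lifted gradient flows converge to strict local minimizers from almost every initial state (Theorem 5).

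## II. Background

### A. Logical compositions

Consider the control-affine system
$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\mathbf u, \tag{1}$$
with $\mathbf x\in\mathbb R^n$, $\mathbf u\in\mathbb R^m$, and continuous $\mathbf f,\mathbf g$. The *primitives* $h_1,\dots,h_p$ are continuously differentiable. We collect their values $y_k=h_k(\mathbf x)$ in a vector $\mathbf y$, and regard functions of $\mathbf y$ also as functions of $\mathbf x$. We write $[p]=\{1,\dots,p\}$, $\mathbf e_k$ for the unit vectors, and $D^+$ for the right time derivative. A *null* set has Lebesgue measure zero.

A *logic* is a family $\mathcal F$ of subsets of $[p]$ that is closed under supersets, contains $[p]$, and does not contain $\emptyset$. Its members are the *sufficient* sets. The pivot $h$ and the safe set $\mathcal C$ are
$$h(\mathbf x)=\Phi(\mathbf y)\triangleq\max_{A\in\mathcal F}\min_{k\in A}y_k,\qquad \mathcal C=\{\mathbf x\mid h(\mathbf x)\ge0\}. \tag{2}$$
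Every nested composition in [5] has this form, since its value is at least $\theta$ exactly when the set $\{k\mid y_k\ge\theta\}$ meets the specification. We call $\mathcal F$ *flat* if it is $p$-choose-$r$, that is, $\mathcal F=\{A\mid |A|\ge r\}$ for some $r$.

A set is *blocking* if its complement is not sufficient, or equivalently if it meets every sufficient set. We use the bottleneck inequalities [14]
$$\min_{k\in A}y_k\le\Phi(\mathbf y)\le\max_{k\in B}y_k\qquad(A\text{ sufficient},\ B\text{ blocking}). \tag{3}$$
The set $\{k\mid y_k\ge\Phi(\mathbf y)\}$ is sufficient, and $\{k\mid y_k\le\Phi(\mathbf y)\}$ is blocking. The function $\Phi$ is nondecreasing and $1$-Lipschitz in the maximum norm.

### B. Combinatorial control barrier functions

Let $\alpha:\mathbb R\to\mathbb R$ be continuous and strictly increasing with $\alpha(0)=0$, and let $\mathbf k_{\rm d}$ be a continuous desired controller. We study filters of the form
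$$\begin{aligned}\mathbf k(\mathbf x)=\operatorname*{argmin}_{\mathbf u\in\mathbb R^m}\ &\|\mathbf u-\mathbf k_{\rm d}(\mathbf x)\|^2\\ \text{s.t. }\ &\dot h_k(\mathbf x,\mathbf u)\ge-\alpha(s_k(\mathbf y)),\quad\forall k\in[p],\end{aligned} \tag{4}$$
where $\dot h_k=L_{\mathbf f}h_k+L_{\mathbf g}h_k\mathbf u$ and the $s_k$ are continuous. Such a QP is well defined and continuous near every state at which it is strictly feasible [15].

The filter of [5], which we call the *pivot filter*, uses
$$s_k^{\rm piv}=h+|y_k-h|=\max\{y_k,\,2h-y_k\}. \tag{5}$$
The function $h$ is a *combinatorial CBF* if this QP is strictly feasible on $\mathcal C$. Every primitive above the pivot thus receives the standard CBF constraint, whether or not the logic needs it.

**Example 1** *(Stalling on a Straight Wall):* Consider an L-shaped room composed as in [5, Example 3]:
$$\mathbf y=(x_1,\,x_2,\,2-x_1,\,2-x_2,\,1-x_1,\,1-x_2),$$
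$$h=\min\{y_1,y_2,y_3,y_4,\max\{y_5,y_6\}\}.$$
Let $\dot{\mathbf x}=\mathbf u$, $\alpha(s)=s$, and $\mathbf k_{\rm d}=(3/2,-1)-\mathbf x$. The safe point closest to the goal is $(3/2,0)$.

On the triangle $0\le x_2\le\min\{x_1,1-x_1\}$, we have $h=x_2\le y_k$ for all $k$. The pivot filter therefore returns $\mathbf u=(1,0)-\mathbf x$, and the whole triangle converges to $(1,0)$. The robot stops in the middle of a straight wall. It is held by $y_5\ge0$, although $y_6=1$ makes this constraint unnecessary. •

## III. Lifted Pivots

In Example 1, the indispensable primitive $y_2$ pins the pivot near zero and hides the margin in the rest of the specification. We recover this margin by raising the indispensable primitives before evaluating the logic.

**Definition 1** *(Lifted Filter):* Fix $c>0$ and set
$$\delta_k=\Phi(\mathbf y)-\Phi(\mathbf y-c\mathbf e_k),\qquad \tilde y_k=y_k+\delta_k,\qquad \rho_k=\Phi(\tilde{\mathbf y})-\delta_k. \tag{6}$$
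The *lifted filter* is the QP (4) with
$$s_k^{\rm lift}=\rho_k+|y_k-\rho_k|=\max\{y_k,\,2\rho_k-y_k\}. \tag{7}$$

The number $\delta_k\ge0$ measures how much the pivot relies on primitive $k$. Each primitive is raised by this amount, and its own raise is then subtracted from its own pivot $\rho_k$.

The construction evaluates $\Phi$ at $p+2$ points and needs no formula for it. Each evaluation can be done by one sort and a binary search with a membership test for $\mathcal F$. Our analysis rests on three rules.

**Lemma 1** *(Lifting Rules):* For every $\mathbf y\in\mathbb R^p$ and $k\in[p]$:

- **(a)** If a sufficient set $A\not\ni k$ satisfies $\min_{j\in A}y_j\ge\Phi(\mathbf y)$, then $\delta_k=0$ and $s^{\rm lift}_k\ge2\Phi(\tilde{\mathbf y})-y_k$. This applies whenever $y_k<\Phi(\mathbf y)$.
- **(b)** If a blocking set $B\ni k$ satisfies $\delta_j=0$ and $y_j\le y_k$ for all $j\in B\setminus\{k\}$, then $s^{\rm lift}_k=y_k$.
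- **(c)** If a blocking set $B\ni k$ satisfies $y_j\le y_k-d$ for all $j\in B\setminus\{k\}$, where $0\le d\le c$, then $\tilde y_k\ge\Phi(\mathbf y)+d$.

*Proof.* Each rule follows from (3). In (a), $\Phi(\mathbf y-c\mathbf e_k)\ge\min_{j\in A}y_j\ge\Phi(\mathbf y)$. When $y_k<\Phi(\mathbf y)$, take $A=\{j\mid y_j\ge\Phi(\mathbf y)\}$. In (b), $\Phi(\tilde{\mathbf y})\le\max_{j\in B}\tilde y_j=y_k+\delta_k$, so $\rho_k\le y_k$. In (c), $\Phi(\mathbf y-c\mathbf e_k)\le y_k-d$. ∎

The next lemma lets us disregard ties when differentiating a pivot.

**Lemma 2** *(Chain Rule):* Let $\Psi$ be a maximum of minima of coordinates, and let $Y\subseteq\mathbb R^p$ be open. Suppose that the $s_k$ are continuous, and that $s_k(\mathbf y)=y_k$ whenever $\mathbf y\in Y$ has distinct entries and $\Psi(\mathbf y)=y_k$. Then $D^+\Psi\ge-\alpha(\Psi)$ along every $C^1$ curve in $Y$ that satisfies $\dot y_k\ge-\alpha(s_k)$ for all $k$.

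*Proof.* At a given time, order the indices lexicographically by $(y_j,\dot y_j)$, breaking any remaining ties arbitrarily. On the closed cone of vectors sorted in this order, $\Psi$ equals one fixed coordinate, say the $k$-th. The cone contains $\mathbf y+\theta\dot{\mathbf y}$ for small $\theta\ge0$, and $\Psi$ is Lipschitz, so $D^+\Psi=\dot y_k$. Moreover, $\mathbf y$ is a limit of interior points of the cone, which have distinct entries. Hence $s_k(\mathbf y)=y_k=\Psi(\mathbf y)$ by continuity. ∎

**Theorem 1** *(Safety of the Lifted Filter):* For every logic, each input admitted by the pivot filter is admitted by the lifted filter. Any continuous controller that satisfies the lifted constraints on a neighborhood of $\mathcal C$ ensures $D^+h\ge-\alpha(h)$ there and renders $\mathcal C$ forward invariant.

The lifted filter is such a controller whenever its QP is strictly feasible on $\mathcal C$, and in particular whenever $h$ is a combinatorial CBF with the same $\alpha$.

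*Proof.* If $y_k\ge h$, then $s_k^{\rm piv}=y_k\le s_k^{\rm lift}$. Otherwise, Lemma 1(a) and $\Phi(\tilde{\mathbf y})\ge h$ give $s_k^{\rm lift}\ge2h-y_k=s_k^{\rm piv}$. Together with (5), this yields
$$s_k^{\rm lift}\ge s_k^{\rm piv}\ge y_k\ \text{ everywhere},\qquad s_k^{\rm piv}\ge\max\{h,|y_k|\}\ \text{ on }\mathcal C. \tag{8}$$

Suppose that $\mathbf y$ has distinct entries and $\Phi(\mathbf y)=y_k$. The set $\{j\mid y_j\le y_k\}$ is blocking, and its members other than $k$ have $\delta_j=0$ by Lemma 1(a). Thus $s_k^{\rm lift}=y_k$ by Lemma 1(b), and Lemma 2 gives $D^+h\ge-\alpha(h)$. Since $h$ is then increasing wherever it is negative, it cannot become negative. The last statement follows from (8) and the continuity of strictly feasible QPs. ∎

For a pure conjunction every singleton is blocking, so Lemma 1(b) recovers the standard CBF-QP.

## IV. Greedy Release of Constraints

We now determine which constraints each filter keeps when the desired controller tries to violate all of them. In this section, $\alpha(s)=\gamma s$ with $\gamma>0$, and $0<R\le c$. A closed-loop trajectory is under *outward pressure* if, for all $k$ and $t\ge0$,
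$$|y_k|\le R\quad\Longrightarrow\quad\dot y_k\le-\gamma\min\{2R,\,s_k\}. \tag{9}$$
In words, a primitive near its boundary either is held by the filter or decreases at rate at least $2\gamma R$.

For instance, suppose that each primitive belongs to a different agent with its own input. The QP then decouples, and $\dot y_k=\max\{\dot h_k(\mathbf x,\mathbf k_{\rm d}),-\gamma s_k\}$. Hence (9) holds if $\dot h_k(\mathbf x,\mathbf k_{\rm d})\le-2\gamma R$ whenever $|h_k|\le R$. The agents may be nonlinear and heterogeneous, and $\mathbf k_{\rm d}$ may depend on time.

Suppose the primitives can be numbered so that
$$0\le y_1(0)<\dots<y_p(0)<R. \tag{10}$$
The *reverse-delete* algorithm, due to Kruskal for spanning trees [16], starts from $[p]$ and examines $k=1,\dots,p$ in turn. It deletes $k$ if the remaining set stays sufficient. Its output $G$ is a minimal sufficient set.

We say that $k$ is *kept* if $y_k(t)=e^{-\gamma t}y_k(0)$ for all $t\ge0$. It is *released by time $T$* if $y_k(t)<0$ for all $t>T$ and $y_k(t)<-R$ for all large $t$.

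**Theorem 2** *(Greedy Release):* For any logic, consider a closed-loop trajectory on $[0,\infty)$ satisfying (9) and (10). Let $\Delta$ be the smallest gap between consecutive terms of $y_1(0),\dots,y_p(0),R$, and let $\tau=\frac1{2\gamma}\log\frac R\Delta$.

1. The pivot filter keeps every $k$ with $y_k(0)\ge\Phi(\mathbf y(0))$, and releases the others by time $\tau$.
2. The lifted filter keeps every $k\in G$, and releases the others by time $(|G|+1)\tau$.

*Proof.* Write $G=\{q_1<\dots<q_\nu\}$, and let $D_i$ be the set of deleted indices below $q_i$. Since $q_i$ could not be deleted, $B_i=D_i\cup\{q_i\}$ is blocking.

Put $w_k=e^{\gamma t}y_k$. If $|w_k|\le R$, then (8) and (9) give $\dot w_k\le0$. Hence, for every $\theta\in[-R,R)$,
$$w_k(t_0)\le\theta\quad\Longrightarrow\quad w_k(t)\le\theta\ \text{ for all }t\ge t_0. \tag{11}$$
In particular, $w_k(t)\le w_k(0)$. We treat the lifted filter first.

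*The set $G$ is kept.* Consider the maximal initial time interval on which $y_j<y_q$ for all $q\in G$ and $j<q$. On this interval, (3) applied to $G$ and $B_1$ gives $h=y_{q_1}$. Lemma 1(a) with $A=G$ gives
$$\delta_j=0,\qquad s_j\ge2\Phi(\tilde{\mathbf y})-y_j\qquad(j\notin G). \tag{12}$$
Lemma 1(b) with $B=B_i$ then gives $s_{q_i}=y_{q_i}$. So $\dot w_{q_i}\ge0$, and $w_{q_i}$ is constant by (11). It follows that $w_q-w_j\ge\Delta$ for all $q\in G$ and $j<q$, so the interval is $[0,\infty)$.

*The other indices are released.* Introduce a virtual index $q_{\nu+1}=p+1$ with $y_{p+1}=Re^{-\gamma t}$ and $w_{p+1}=R$, and let $D_{\nu+1}=[p]\setminus G$. We prove by induction on $i=1,\dots,\nu+1$ that
$$w_j(t)\le w_{q_i}-R\qquad(j\in D_i,\ t\ge i\tau). \tag{13}$$

Let $t\ge(i-1)\tau$. For $l<i$, the induction hypothesis and Lemma 1(c), with $B=B_l$ and $d=Re^{-\gamma t}$, give
$$\tilde y_{q_l}\ge h+Re^{-\gamma t}\ge y_{q_i}.$$
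For $i\le l\le\nu$, we have $\tilde y_{q_l}\ge y_{q_l}\ge y_{q_i}$ directly. Since $G$ is sufficient, $\Phi(\tilde{\mathbf y})\ge y_{q_i}$. By (12), $s_j\ge2y_{q_i}-y_j$ for $j\in D_i$.

Let $d_j=w_{q_i}-w_j\ge\Delta$. While $d_j\le R$, we have $|y_j|\le R$ and $2y_{q_i}-y_j\le2R$. Thus (9) gives $\dot y_j\le-\gamma(2y_{q_i}-y_j)$, that is,
$$\dot d_j\ge2\gamma d_j. \tag{14}$$
So $d_j$ reaches $R$ by time $i\tau$, and stays at least $R$ by (11). This proves (13).

Taking $i=\nu+1$ shows that $w_j\le0$ for $j\notin G$ and $t\ge(\nu+1)\tau$. A zero of $w_j$ at a later time would be a local maximum, contradicting (14). So $y_j<0$ afterwards. Finally, $s_j\ge|y_j|$ and (9) give $\dot y_j\le\gamma y_j$ whenever $-R\le y_j<0$. Hence $y_j$ passes below $-R$ and never returns.

*The pivot filter.* Repeat the first step with $\{q_1,\dots,p\}$ in place of $G$. Again $h=y_{q_1}$, and (5) gives $s_k=y_k$ for all $k\ge q_1$, so these indices are kept. For $j<q_1$ we have $s_j=2y_{q_1}-y_j$. Thus (13) holds for $i=1$, and release follows as before. ∎

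The lifted filter stores no discrete state, yet its closed loop returns the output of a sequential algorithm. The kept set is also optimal in the lexicographic bottleneck sense of [17], in that it avoids the weakest constraints first. Indeed, if $A\ne G$ is sufficient, the smallest index at which they differ belongs to $A$, since otherwise $A$ would miss some $B_i$. When $\mathcal F$ consists of the spanning sets of a matroid, $G$ is the basis of maximum total initial margin [18].

**Example 2** *(Guarding Several Regions):* Each of $N$ regions has its own team of $b$ agents, at least $r$ of whom must stay inside. All agents want to leave, and (9) and (10) hold. The lifted filter keeps the $r$ deepest agents of each team, $Nr$ in total. If the agents of one team all start shallower than everyone else, the pivot filter keeps $r+(N-1)b$ agents, and no member of another team ever leaves. •

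## V. Needless Deadlocks

We now drop the pressure assumption and allow the primitives to share inputs. Throughout, $\mathbf k_{\rm d}$ is time-invariant and the QP is strictly feasible on $\mathcal C$.

### A. Basins of attraction

Let $\mathbf x^*$ be a closed-loop equilibrium with $h(\mathbf x^*)=0$. Let $P$, $Z$, and $Q$ index the primitives that are positive, zero, and negative there. By (8), the constraints outside $Z$ are slack at $\mathbf x^*$.

**Definition 2** *(Regular and Needless Deadlocks):* The equilibrium $\mathbf x^*$ is a *regular deadlock* if the rows $L_{\mathbf g}h_k(\mathbf x^*)$, $k\in Z$, are linearly independent and their multipliers in (4) are positive. An index $k\in Z$ is *spare* if $(P\cup Z)\setminus\{k\}$ is sufficient. The deadlock is *needless* if the set $S$ of spare indices is nonempty.

At a needless deadlock, the filter pushes against the desired input to hold a constraint that could safely be violated. We record two facts about any regular deadlock.

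First, near $\mathbf x^*$ the constraints outside $Z$ are slack and
$$\dot y_k=-\alpha(s_k)\qquad(k\in Z). \tag{15}$$
Indeed, the QP with only these equalities has a solution and multipliers that are continuous in $\mathbf x$. Near $\mathbf x^*$, they satisfy the KKT conditions of (4).

Second, let $I=Z\setminus S$. Let $4\varepsilon$ be the minimum of $c$ and the numbers $|y_k^*|$, $k\notin Z$, and let $Y=\{\mathbf y\mid\|\mathbf y-\mathbf y^*\|_\infty<\varepsilon\}$. On $Y$, we have $|h|<\varepsilon$, and every $j\in Q$ has $y_j<-3\varepsilon$ and hence $\delta_j=0$. For $i\in I$, the set $Q\cup\{i\}$ is blocking. Lemma 1(b), (8), and Lemma 1(c) with $d=2\varepsilon$ then give, on $Y$,
$$s_i^{\rm lift}=s_i^{\rm piv}=y_i\quad(i\in I),\qquad \tilde y_k>\varepsilon\quad(k\in P\cup I). \tag{16}$$

**Theorem 3** *(Needless Deadlocks Require Ties):* Consider the lifted filter with any logic, or the pivot filter with a flat logic. Let $\mathbf x^*$ be a needless regular deadlock. Then $|S|\ge2$, and along any trajectory converging to $\mathbf x^*$, the two smallest spare primitives are equal for all large $t$.

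If the closed loop is locally Lipschitz on a forward invariant set $\Omega\subseteq\mathcal C$, the states in $\Omega$ that converge to $\mathbf x^*$ form a null set.

*Proof.* Consider first the lifted filter. The set $P\cup I$ is not sufficient. Otherwise, Lemma 1(a) and (16) would give $s_k(\mathbf y^*)>0$ for $k\in S$, contradicting (15) at the equilibrium. We may therefore define
$$\Psi(\mathbf y)=\max\Big\{\min_{k\in E}y_k\ \Big|\ E\subseteq S,\ P\cup I\cup E\in\mathcal F\Big\}.$$
Each $E=S\setminus\{k\}$ is admissible, while $E=\emptyset$ is not. So $|S|\ge2$, and $\Psi$ is at least the second smallest spare primitive.

For $\mathbf y\in Y$, the definition of $\Psi$ shows that
$$A=P\cup I\cup\{j\in S\mid y_j\ge\Psi\}\ \text{ is sufficient},$$
$$B=Q\cup\{j\in S\mid y_j\le\Psi\}\ \text{ is blocking}.$$
Applying (3) to $B$ and to the sets $Q\cup\{i\}$ gives $h\le\Psi$ and $h\le y_i$ for $i\in I$. Thus $\min_{j\in A}y_j\ge h$. Also, (16) and $\Psi<\varepsilon$ give $\Phi(\tilde{\mathbf y})\ge\min_{j\in A}\tilde y_j\ge\Psi$. By Lemma 1(a), every $j\in S$ with $y_j<\Psi$ has $\delta_j=0$ and
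$$s_j\ge2\Psi-y_j. \tag{17}$$
If $\mathbf y$ has distinct entries and $y_k=\Psi$, then Lemma 1(b) applied to $B$ gives $s_k=y_k$. Lemma 2 now yields
$$D^+\Psi\ge-\alpha(\Psi). \tag{18}$$

For the pivot filter with a flat logic, $|P|<r<|P\cup Z|$. Hence $S=Z$, $|S|\ge2$, and $\Psi=h$ on $Y$. In this case (17) and (18) follow directly from (5) and Lemma 2.

In both cases, let $\sigma=\Psi-\min_{j\in S}y_j\ge0$. Near $\mathbf x^*$, (15), (17), and (18) give
$$D^+\sigma\ge\alpha(\Psi+\sigma)-\alpha(\Psi)>0\qquad\text{whenever }\sigma>0. \tag{19}$$
Since $\sigma(\mathbf x^*)=0$, a trajectory converging to $\mathbf x^*$ must eventually have $\sigma\equiv0$. This forces the claimed tie.

By regularity, $\nabla h_i\ne\nabla h_j$ near $\mathbf x^*$ for distinct $i,j\in S$. The nearby states with a tie therefore form a null set $\mathcal N$. By Grönwall's inequality, the flow maps $\varphi_t$ are locally bi-Lipschitz on $\Omega$. So $\bigcup_{t\in\mathbb N}\varphi_t^{-1}(\mathcal N)$ is null, and it contains every state of $\Omega$ that converges to $\mathbf x^*$. ∎

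For $\alpha(s)=\gamma s$, inequality (19) reads $D^+\sigma\ge\gamma\sigma$. Untied trajectories are thus expelled at an exponential rate that does not depend on the logic or on $p$. For the pivot filter, flatness cannot be weakened at all.

**Theorem 4** *(Failure of a Single Pivot):* Let $\alpha$ be locally Lipschitz, and suppose that $\mathcal F$ is not flat. Take $\dot{\mathbf x}=\mathbf u$ in $\mathbb R^p$, $h_k=x_k$, and $\mathbf k_{\rm d}=\mathbf a-\mathbf x$. For every goal $\mathbf a$ in some open orthant, the pivot filter has a needless regular deadlock that attracts a nonempty open subset of $\mathcal C$.

*Proof.* Since $\mathcal F$ is not flat, some sufficient set has the same size as an insufficient one. Pass from one to the other by exchanging single elements. At some step we find a set $P$ and indices $i,j\notin P$ with
$$P\cup\{i\}\in\mathcal F,\qquad P\cup\{j\}\notin\mathcal F.$$
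Let $Q=[p]\setminus(P\cup\{i,j\})$. Choose $a_k>0$ for $k\in P$ and $a_k<0$ otherwise. Let $\mathbf x^*$ be $\mathbf a$ with its entries $i$ and $j$ replaced by zero.

Since $P\cup\{i\}$ is sufficient and $Q\cup\{i\}$ is blocking, $h=x_i$ near $\mathbf x^*$. The QP gives $u_k=\max\{a_k-x_k,-\alpha(s_k)\}$. In a small cube around $\mathbf x^*$, the second term is the larger for $k=i,j$, and the first is the larger for all other $k$. So $\mathbf x^*$ is a regular deadlock, and $j$ is spare.

Start in this cube with $0<x_i<x_j$. Both coordinates then solve $\dot z=-\alpha(z)$. By uniqueness they keep their order, and both decrease to zero. Every other coordinate converges monotonically to $a_k$. ∎

**Remark 1** *(Auxiliary Variables):* The generalized filter of [6] imposes $\dot h_k\ge-\alpha(h_k)-\omega\beta(h_k-h)$, where $\beta$ is positive definite and $\omega\ge0$ is a penalized decision variable. If $\beta$ is locally Lipschitz, it also fails to release $j$ in the instance above. It gives
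$$u_k=\max\{a_k-x_k,\,-\alpha(x_k)-\omega\beta(x_k-h)\}.$$
From the same initial states, the coordinates in $P$ stay at least $\min\{x_k(0),a_k\}$, and those in $Q$ stay negative. So $h=x_i$ and $\dot x_i=-\alpha(x_i)$ for all time. On each bounded time interval, $d=x_j-x_i$ satisfies $\dot d\ge-L|d|$ for some $L$. Hence $x_j>x_i>0$ forever. •

### B. Convergence to local minimizers

We finally consider filtered gradient flows:
$$\dot{\mathbf x}=\mathbf u,\qquad\mathbf k_{\rm d}=-\nabla V_{\mathbf a},\qquad V_{\mathbf a}(\mathbf x)=V(\mathbf x)-\mathbf a^\top\mathbf x,\qquad\alpha(s)=\gamma s. \tag{20}$$
The choice $V=\|\mathbf x\|^2/2$ gives the controller $\mathbf a-\mathbf x$ with goal $\mathbf a$. For a conjunction, the closed loop is the safe gradient flow of [10].

**Theorem 5** *(Convergence to Local Minimizers):* Let $V$ and the primitives be $C^2$. Suppose that, wherever $h=0$, the gradients of the vanishing primitives are linearly independent. Consider (20) under the lifted filter with any logic, or under the pivot filter with a flat logic.

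For almost every $\mathbf a\in\mathbb R^n$ and every compact sublevel set $\Omega=\{\mathbf x\in\mathcal C\mid V_{\mathbf a}(\mathbf x)\le\ell\}$, there is $\gamma_0\ge0$ such that, for all $\gamma>\gamma_0$:

1. every trajectory from $\Omega$ stays in $\Omega$ and converges to an equilibrium;
2. for almost every initial state in $\Omega$, the limit is a strict local minimizer of $V_{\mathbf a}$ on $\mathcal C$.

If the primitives are affine, one may take $\gamma_0=0$.

*Proof. Feasibility and descent.* By (8), $\mathbf u=\mathbf 0$ is feasible on $\mathcal C$, and strictly so where $h>0$. Where $h=0$, a short vector that increases every vanishing primitive is strictly feasible. So $\mathbf k$ is continuous near $\mathcal C$, and Theorem 1 gives invariance of $\mathcal C$. Since $\mathbf k$ is the projection of $-\nabla V_{\mathbf a}$ onto a convex set containing $\mathbf 0$,
$$\nabla V_{\mathbf a}^\top\mathbf k\le-\|\mathbf k\|^2,\qquad\|\mathbf k\|\le\|\nabla V_{\mathbf a}\|. \tag{21}$$
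In particular, $\Omega$ is forward invariant.

*Lipschitz continuity.* By compactness, there is $\kappa>0$ such that the gradients of the primitives with $|h_k|\le\kappa$ are independent at each point of $\Omega$ with $h\le\kappa$. Let $M$ bound $\|\nabla h_k\|\|\nabla V_{\mathbf a}\|$ on $\Omega$ for all $k$. By (8) and (21), an active constraint satisfies $\gamma\max\{h,|h_k|\}\le M$. So for $\gamma>\gamma_0=M/\kappa$, the active gradients are independent throughout $\Omega$.

Near a point of $\Omega$, only constraints active at that point can be active. There, $\mathbf k$ is a continuous selection of finitely many Lipschitz maps, namely the projections of $\mathbf k_{\rm d}$ with a subset of those constraints as equalities. Such a selection is locally Lipschitz [19]. For affine primitives the gradients are constant, and the KKT multipliers can always be supported on an independent subset. The same argument then applies for every $\gamma>0$.

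*Equilibria.* We use the genericity argument of [20]. For $J\subseteq[p]$, let $\mathcal M_J$ be the manifold on which the primitives in $J$ vanish and have independent gradients, with $\mathcal M_\emptyset=\mathbb R^n$. Define
$$\Gamma_J:\mathcal M_J\times\mathbb R^J\to\mathbb R^n,\qquad\Gamma_J(\mathbf x,\boldsymbol\lambda)=\nabla V(\mathbf x)-\sum_{k\in J}\lambda_k\nabla h_k(\mathbf x).$$
This is a $C^1$ map between $n$-dimensional manifolds. By Sard's theorem, almost every $\mathbf a$ is a regular value of every $\Gamma_J$. Almost every $\mathbf a$ also avoids the images of the null sets $\{\lambda_k=0\}$. Fix an $\mathbf a$ with both properties.

The equation $\Gamma_J=\mathbf a$ then has countably many solutions, each with all $\lambda_k\ne0$. At each solution, let $\mathbf H$ be the quadratic form $\nabla^2V-\sum_{k\in J}\lambda_k\nabla^2h_k$ restricted to the tangent space $W$ of $\mathcal M_J$. Regularity of $\mathbf a$ means that $\mathbf H$ is nonsingular.

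By the KKT conditions, an equilibrium with $h>0$ solves $\Gamma_J=\mathbf a$ with $J=\emptyset$. An equilibrium with $h=0$ solves it with $J=Z$ and nonnegative, hence positive, multipliers, so it is a regular deadlock. Thus $\Omega$ contains countably many equilibria. By (21) and LaSalle's principle, each limit set is a nonempty connected set of equilibria. It is therefore a single point, which proves the first claim.

*Basins.* Needless deadlocks have null basins in $\Omega$ by Theorem 3. Near any other equilibrium $\mathbf x^*$, the set $\mathcal C$ coincides with $\{\mathbf x\mid h_k(\mathbf x)\ge0,\ \forall k\in J\}$. By (15) and (16), the closed loop is $C^1$ there, with
$$\mathbf k=-\nabla V_{\mathbf a}+\sum_{k\in J}\lambda_k(\mathbf x)\nabla h_k,\qquad\nabla h_k^\top\mathbf k=-\gamma h_k\quad(k\in J).$$
Differentiate at $\mathbf x^*$, as in the conjunctive case [9], [10]. The second identity shows that the Jacobian preserves $W$ and acts as $-\gamma$ on $\mathbb R^n/W$. The first then shows that it acts as $-\mathbf H$ on $W$.

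If $\mathbf H\succ0$, including the case $W=\{\mathbf 0\}$, the second-order sufficient conditions make $\mathbf x^*$ a strict local minimizer. Otherwise, $\mathbf x^*$ is hyperbolic with an unstable direction. Its local stable manifold is then null, and so is its basin, by the flow argument in Theorem 3. A countable union of null sets is null, which proves the second claim. ∎

The instances of Theorem 4 with $\alpha(s)=\gamma s$ meet the smoothness, independence, and compactness assumptions of Theorem 5. Their deadlocks are not local minimizers, because decreasing $x_j$ is safe and lowers $V_{\mathbf a}$. Hence the pivot filter has the guarantee of Theorem 5 for a given logic if and only if that logic is flat.

**Remark 2** *(Exceptional Initial States):* "Almost every initial state" cannot be replaced by "every initial state" for any locally Lipschitz safe flow along which $V_{\mathbf a}$ is nonincreasing. Take $h=\max\{x_1,x_2\}$, $V=\|\mathbf x\|^2/2$, and $a_1,a_2<0$. There are exactly two local minimizers, both strict and hence Lyapunov stable. If every trajectory converged to one of them, their basins would split a large connected sublevel set into two nonempty, relatively open parts. •

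## VI. Illustration

We return to the room of Example 1 and apply the lifted filter with $c=1$. At the stalling point $(1,0)$, the primitives are $\mathbf y=(1,0,1,2,0,1)$. Only the wall $y_2$ is raised, so
$$\boldsymbol\delta=\mathbf e_2,\qquad\Phi(\tilde{\mathbf y})=1,\qquad\mathbf s^{\rm lift}=(1,0,1,2,2,1).$$
The wall constraint $u_2\ge0$ is unchanged. The spare constraint relaxes from $u_1\le0$ to $u_1\le2$, and the filter returns $\mathbf u=(1/2,0)$.

The primitives are affine and satisfy the independence assumption of Theorem 5. The goal $(3/2,-1)$ lies on none of the six lines $h_k=0$, and $\mathbf H$ is always the identity, so this goal has the genericity properties used in the proof. Finally, $(3/2,0)$ is the only local minimizer, because every safe point above the bottom wall can move down. Thus, for every $\gamma>0$, the lifted filter brings the robot to $(3/2,0)$ from almost every point of the room. With $\gamma=1$, the pivot filter fails to do so on a triangle covering one twelfth of the room.

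## VII. Conclusion

We have studied which constraints a combinatorial CBF filter keeps. For locally Lipschitz closed loops, a single pivot guarantees null basins for needless regular deadlocks exactly when the logic is $p$-choose-$r$. Lifting the pivot extends this guarantee to every monotone logic, with the same safe set and the same number of inequalities. Under outward pressure from untied values near the boundary, the lifted filter keeps the reverse-delete set. Under the assumptions of Theorem 5, its gradient flows reach strict local minimizers from almost every initial state. Our results do not cover degenerate deadlocks, input bounds, or primitives of higher relative degree, and these are natural next questions.
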